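# Tensor Detection with Arbitrary Planted Structures: One Norm Determines the Computational Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the computational limit for detecting an arbitrary signal tensor whose indices are randomly permuted and which is observed in Gaussian noise. No assumption is made on rank, sparsity, signs or shape. The limit is given by one explicit norm $\Lambda$, in which each mode is either summed, measured in $\ell_2$, or maximized over. A single linear-time test succeeds for every signal with $\Lambda\ge C\sqrt{\log n}$. Under the partite hypergraphic planted clique (HPC) conjecture, every polynomial-time test is asymptotically powerless for every signal with $\Lambda\le n^{-\epsilon}$.

Consequently, this conjecture implies the low-degree conjecture for all permutation-invariant Gaussian additive models, up to a factor $n^{\epsilon}$ in signal strength. We also show that degree tests are optimal for every subhypergraph planted in a dense random hypergraph. For nonnegative signals and monotone alternatives, the ordinary HPC conjecture suffices. All the lower bounds come from one reduction, which convolves the clique instance with a random rearrangement of the signal.

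## 1. Introduction

Multiway data are often searched for hidden modules, such as a group of genes that behaves unusually in certain tissues of certain subjects. Luo and Zhang (2022) found the statistical and computational limits of this task for two kinds of module: a constant block (constant high-order clustering, CHC) and a sparse rank-one block (rank-one high-order clustering, ROHC). The two models have different thresholds, and each required its own tests and its own reduction. Luo and Zhang traced the difference to two computational barriers, one due to sparsity and one due to tensor structure.

Modules can also overlap, have uneven effects, or have high rank. This raises two questions. What is the computational limit for a general planted structure? Do new structures bring new barriers or new algorithms? This paper answers both questions for detection.

### 1.1. Problem Formulations

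Fix an order $d\ge2$ and a tensor $X\in\mathbb R^{n_1\times\cdots\times n_d}$, which we call the **template**. Put $n=\max_i n_i$. For permutations $\sigma=(\sigma_1,\dots,\sigma_d)$, define $X^\sigma$ by $X^\sigma[\sigma_1(a_1),\dots,\sigma_d(a_d)]=X[a_1,\dots,a_d]$. We test

$$
H_0: Y=Z\qquad\text{versus}\qquad H_1: Y=X^\sigma+Z, \tag{1}
$$

where $Z$ has i.i.d. $N(0,1)$ entries.

- In the **separate model**, $\sigma_1,\dots,\sigma_d$ are independent and uniform. CHC and ROHC correspond to particular templates.
- In the **joint model**, all $n_i$ equal $n$, and $\sigma_1=\dots=\sigma_d$ is one uniform permutation.

We also study a **hypergraph model**. Here $q\in(0,1)$ is fixed, and the template is a weight function $w:\binom{[n]}{d}\to[0,1]$. Under $H_0$, hyperedges appear independently with probability $q$. Under $H_1$, a uniform permutation $\sigma$ is drawn, and each $\sigma(e)$ appears independently with probability $q+(1-q)w(e)$. If $w$ is the indicator of a hypergraph $H$, this plants a random copy of $H$.

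### 1.2. Main Results

For $I\subseteq[d]$, write $n_I=\prod_{i\in I}n_i$ and $a_I=(a_i)_{i\in I}$. Define

$$
\Lambda(X)=\max_{S\sqcup E\sqcup M=[d]}\ \max_{a_M}\ \frac{1}{n_S^{1/2}\,n_E^{1/4}}\bigg(\sum_{a_E}\Big|\sum_{a_S}X[a]\Big|^2\bigg)^{1/2}. \tag{2}
$$

The three parts may be empty. We sum over the modes in $S$, take the energy over those in $E$, and maximize over those in $M$.

**Theorem 1 (Informal: Phase Transition for Arbitrary Tensors).** *In the separate model, for every sequence of templates and every fixed $\epsilon>0$:*

*(i) if $\Lambda(X)\ge C\sqrt{\log n}$, a linear-time test that does not know $X$ detects reliably;*

*(ii) if $\Lambda(X)\le n^{-\epsilon}$, then under the partite HPC conjecture no polynomial-time test beats random guessing asymptotically, even if it knows $X$.*

*The joint model has the same transition once the diagonals of $X$ are treated as separate tensors.*

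For the hypergraph model, let $\deg_w(J)=\sum_{e\supseteq J}w(e)$ and

$$
\Delta(w)=\max_{J\subseteq[n],\ |J|<d}\ \frac{\deg_w(J)}{n^{(d-|J|)/2}}.
$$

**Theorem 2 (Informal: Phase Transition for Arbitrary Subhypergraphs).** *Both parts of Theorem 1 hold in the hypergraph model with $\Delta(w)$ in place of $\Lambda(X)$.*

Table 1 evaluates $\Lambda$ in several cases. With equal dimensions and equal sparsities, the first two rows give the computational detection thresholds of Luo and Zhang (2022).

| Template (nonzero entries have modulus $\lambda$) | $\Lambda(X)/\lambda$ |
|---|---|
| Constant $k_1\times\dots\times k_d$ block | $\prod_i(1\vee k_i/\sqrt{n_i})$ |
| Rank-one sign block with zero-sum factors | $\prod_i(1\vee k_i/\sqrt{n_i})^{1/2}$ |
| $r$ positive blocks of side $k$, disjoint in every mode | $1\vee r(k/\sqrt n)^d$ |
| $r$ such blocks with zero-sum rank-one signs | $\big(1\vee r(k/\sqrt n)^d\big)^{1/2}$ |
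| Incidence tensor of a Latin square of order $v$ ($d=3$) | $1\vee v^2/n^{3/2}$ |

*Table 1. The computational threshold is $\Lambda(X)=n^{o(1)}$. In the last three rows, all $n_i$ equal $n$.*

The hard region can be large. If $X$ has $v$ nonzero slices in total, it has at most $n^v$ relabelings, so exhaustive search succeeds once $\|X\|^2\ge Cv\log n$. For a Latin square of order $n^{0.7}$, exhaustive search therefore succeeds at $\lambda=n^{-0.35+o(1)}$, whereas efficient detection requires $\lambda\ge n^{-o(1)}$.

### 1.3. Comparison with Block Clustering and Our Contributions

**(Phase transitions)** The maximum in (2) corresponds to the sparsity barrier, and the energy corresponds to the tensor barrier. The sum explains why CHC is easier than ROHC. Theorem 1 shows that these three operations, chosen mode by mode, account for every template. It applies to each template individually, so it also applies to every permutation-invariant prior. This yields the low-degree conjecture for such priors (Corollary 1).

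**(Algorithms)** One test is optimal for all templates, up to a factor $n^{o(1)}$ in signal strength. At this resolution, spectral methods, power iteration and semidefinite programs cannot improve on it in problem (1).

**(Hardness conjecture)** For exact templates we use the partite HPC conjecture of Brennan and Bresler (2020). It implies the HPC conjecture used by Luo and Zhang, and we do not know the converse. For monotone alternatives we need only the ordinary conjecture (Theorem 7). Our result for the joint model also covers detection in the symmetric setting, which Remark 2 of Luo and Zhang (2022) left aside.

**(Proof techniques)** We cut each mode of a randomly rearranged template into about $\sqrt{n_i}$ groups. Each clique vertex then specifies a cyclic rotation of one group. The map from the clique to the rotated template is a convolution, so its operator norm is bounded by the largest Fourier coefficient of a block of the template. That coefficient is a random sum in each mode. The mean, variance and largest term of this sum are controlled by the three operations in (2), with exactly the normalizations that the tests require.

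### 1.4. Related Literature

Reductions from planted clique and its variants give tight limits for many specific structures. Examples include submatrices (Ma and Wu, 2015; Brennan, Bresler and Huleihel, 2018), sparse matrices (Cai and Wu, 2020) and low-rank tensors (Zhang and Xia, 2018; Brennan and Bresler, 2020; Luo and Zhang, 2022). Brennan, Bresler and Huleihel (2019) allow general noise distributions while keeping the submatrix structure. Bresler and Harbuzova (2026) reduce noisy $k$-XOR to tensor PCA. We are not aware of an earlier reduction that is tight for an unrestricted class of signals.

The closest results on arbitrary structures concern low-degree polynomials. Yu, Zadik and Zhang (2024) proved that star counts are optimal among constant-degree polynomials for any subgraph planted in a dense random graph. Elimelech and Huleihel (2025) obtained thresholds for arbitrary planted subgraphs, with hardness conditional on the low-degree conjecture. Dhawan, Mao and Wein (2023) analyzed low-degree tests for dense subhypergraphs. Theorem 2 gives the optimality of degrees against all polynomial-time tests, at every order, from a clique conjecture.

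The low-degree conjecture is due to Hopkins (2018); Kunisky, Wein and Bandeira (2019) develop it for Gaussian additive models. Some general forms of it are false (Holmgren and Wein, 2021; Buhai et al., 2025). Hsieh et al. (2026) derive unconditional consequences of low-degree bounds for permutation-invariant models. For matrices, they exclude tests based on a constant-size subgraph count. Our Corollary 1 is conditional and loses a factor $n^\epsilon$, but it excludes every polynomial-time test.

Several steps of our proofs have known sources.

- Applying a linear map to a Gaussianized partite clique and then whitening is the dense Bernoulli rotation of Brennan and Bresler (2020). They construct designs for particular targets. Our contribution is a design that works for every target.
- Gaussianization and the cloning of bits follow Ma and Wu (2015) and Brennan, Bresler and Huleihel (2018, 2019).
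- Guessing a few clique vertices goes back to Alon, Krivelevich and Sudakov (1998). Amplification through subinstances appears in Hirahara and Shimizu (2024).
- Mixed norms resembling (2) occur in moment bounds for U-statistics (Giné, Latała and Zinn, 2000; Adamczak, 2006).

### 1.5. Organization

Section 2 fixes notation, and Section 3 gives the tests. Section 4 states the lower bounds and the conjectures, and proves the lower bound for the separate model. Section 5 discusses open questions. The remaining proofs are in the appendices.

## 2. Notation and Definitions

Let $[m]=\{1,\dots,m\}$ and $[B]_0=\{0,\dots,B-1\}$. Limits are taken as $n\to\infty$. The constant $C$ depends only on $d$ and may change between lines. We write $\|\cdot\|$ for the Euclidean norm of a vector or tensor, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\cdot\|_{L^p}$ for the $L^p$ norm of a random variable.

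We use (2) for complex tensors of any order. At order zero it is the modulus. The maximum in (2) ranges over $\prod_i(n_i+2)\le(n+2)^d$ choices of $(S,E,M,a_M)$.

A cubic tensor is **diagonal-free** if it vanishes whenever two indices coincide. Let $X$ be cubic, and let $P=\{P_1,\dots,P_r\}$ be a partition of $[d]$. Define a diagonal-free tensor $X_P$ of order $r$ as follows: for distinct $b_1,\dots,b_r$, set $X_P[b_1,\dots,b_r]=X[a]$, where $a_i=b_j$ for $i\in P_j$. Each entry of $X$ belongs to exactly one $X_P$. Put

$$
\Lambda_*(X)=\max_P\Lambda(X_P).
$$

The risk of a test $\phi$ is $\mathcal E(\phi)=\mathbb P_{H_0}(\phi=1)+\mathbb P_{H_1}(\phi=0)$. Detection is reliable if $\mathcal E(\phi)\to0$. Random guessing has risk one.

Polynomial-time tests may be randomized and may use advice of polynomial length. This convention also applies to the conjectures below. It is needed because templates are arbitrary, and it lets a test know the template. As is customary, we allow exact real arithmetic and exact sampling from explicit one-dimensional densities.

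## 3. Template Detection: Polynomial-time Algorithms

For each $(S,E,M,a_M)$, define

$$
T_{S,E,M,a_M}(Y)=\frac1{\sqrt{n_E}}\sum_{a_E}\bigg\{\frac1{n_S}\Big(\sum_{a_S}Y[a]\Big)^2-1\bigg\}. \tag{3}
$$

Let $x_n=(d+1)\log(n+2)$. We use three tests.

- The test $\psi$ rejects $H_0$ if some statistic in (3) exceeds $4x_n$.
- The test $\psi_*$ forms each $Y_P$ and fills its entries with repeated indices by fresh $N(0,1)$ noise. It rejects if some statistic (3) of one of these tensors exceeds $4x_n$.
- The test $\psi_{\deg}$ rejects if the observed hypergraph $G$ has a set $J$ with $|J|<d$ and
$$
\deg_G(J)>q\binom{n-|J|}{d-|J|}+\sqrt{d\,n^{d-|J|}\log n}.
$$

Each test runs in time linear in its input size.

**Theorem 3 (Guarantees for the Tests).** *The following tests have risk tending to zero, uniformly over the templates and permutations concerned:*

*(a) $\psi$, when $\Lambda(X)^2\ge8x_n$;*

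*(b) $\psi_*$ in the joint model, when $\Lambda_*(X)^2\ge8x_n$;*

*(c) $\psi_{\deg}$, when $\Delta(w)\ge2\sqrt{d\log n}/(1-q)$.*

## 4. Computational Lower Bounds

Throughout this section, $\epsilon>0$ is fixed and the sequence of templates is arbitrary. Conjectures 1 and 2 are stated in Section 4.1.

**Theorem 4 (Computational Lower Bound for the Separate Model).** *Assume Conjecture 2 at every order. If $\Lambda(X)\le n^{-\epsilon}$, every polynomial-time test has risk tending to one. When $\min_i n_i=n^{1-o(1)}$, Conjecture 2 is needed only at order $d$.*

**Theorem 5 (Computational Lower Bound for the Joint Model).** *Assume Conjecture 2 at order $d$. If $\Lambda_*(X)\le n^{-\epsilon}$, every polynomial-time test has risk tending to one.*

**Theorem 6 (Computational Lower Bound for the Hypergraph Model).** *Assume Conjecture 2 at order $d+1$. If $\Delta(w)\le n^{-\epsilon}$, every polynomial-time test has risk tending to one.*

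For square matrices, Theorems 4 and 5 thus rest on the partite planted clique conjecture for ordinary graphs.

**Remark 1 (Symmetric Noise).** Suppose that $X$ is symmetric, and let $\mathrm{Sym}$ denote the average over permutations of the modes. Observing $Y$ in the joint model is equivalent to observing $\mathrm{Sym}(Y)=X^\sigma+\mathrm{Sym}(Z)$. Indeed, adding $Z'-\mathrm{Sym}(Z')$ for a fresh noise tensor $Z'$ restores the law of $Y$. Theorems 3 and 5 therefore cover symmetric noise.

Next consider **monotone alternatives**. For a nonnegative template $X$, the mean of $Y$ may now be any tensor that is entrywise at least some $X^\sigma$. For a hypergraph $H$, the planted hypergraph may be any hypergraph containing a copy of $H$. The type II error is maximized over these alternatives. The tests $\psi$ and $\psi_{\deg}$ keep their guarantees, because $\Lambda$ and $\Delta$ are monotone on nonnegative arrays.

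**Theorem 7 (Lower Bounds from the Ordinary HPC Conjecture).** *For monotone alternatives, Theorem 4 for nonnegative $X$ and Theorem 6 for hypergraphs $H$ hold with Conjecture 1 in place of Conjecture 2. The conclusion is $\liminf\mathcal E(\phi)\ge1$.*

Now let $X$ be random, with a law invariant under separate permutations or under joint permutations. Its degree-$D$ advantage is

$$
\mathrm{Adv}_D=\sup_{\deg f\le D}\ \frac{\mathbb E f(X+Z)}{\sqrt{\mathbb E f(Z)^2}}.
$$

**Corollary 1 (The Low-degree Conjecture for Invariant Gaussian Models).** *Assume Conjecture 2 at the orders required by Theorem 4 or Theorem 5, respectively. Suppose that $\mathrm{Adv}_D=O(1)$ for every fixed $D$. Then every polynomial-time test of $Z$ against $n^{-\epsilon}X+Z$ has risk tending to one.*

**Corollary 2 (Estimation).** *Under the assumptions of Theorem 4 or 5, every polynomial-time estimator $\widehat X$ with $\|\widehat X\|=1$ satisfies $\langle\widehat X,X^\sigma\rangle\to0$ in probability under $H_1$.*

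### 4.1. Hypergraphic Planted Clique Detection

Let $\mathcal G_D(N,1/2)$ be the random $D$-uniform hypergraph on $N$ vertices. In HPC detection, the null hypothesis is $\mathcal G_D(N,1/2)$. Under the alternative, all hyperedges inside a uniform set of $\kappa$ vertices are added.

In the **partite** version, the vertices are divided into $\kappa$ known blocks of equal size. The clique contains one uniform vertex from each block.

**Conjecture 1 (HPC at Order $D$; Luo and Zhang, 2022).** *If $\kappa\le N^{1/2-\tau}$ for a fixed $\tau>0$, every polynomial-time test for HPC detection has $\liminf\mathcal E\ge1/2$.*

**Conjecture 2 (Partite HPC at Order $D$; Brennan and Bresler, 2020).** *The same statement holds for the partite version.*

Brennan and Bresler conjecture hardness throughout $\kappa=o(\sqrt N)$, which is more than our theorems need.

Our reductions start from the following **planted array**, with parameters $(d,k,B,t)$. It has a bit $A_{\gamma,u}$ for each nonempty $\gamma\subseteq[k]$ with $|\gamma|\le d$ and each $u\in[B]_0^\gamma$.

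- Under $\mathbb Q_0$, the bits are i.i.d. $\mathrm{Bern}(2^{-t})$.
- Let $s=(s_1,\dots,s_k)$ be nonempty subsets of $[B]_0$. Under $\mathbb Q_s$, the bits with $u\in\prod_{g\in\gamma}s_g$ are reset to one.

**Lemma 1 (Hardness of Planted Arrays).** *Fix $d\ge2$, $t\ge1$ and $\tau>0$. Let $B\to\infty$ and $k\le B^{1-\tau}$. Put $D=d$ if $t=1$, and $D=d+1$ otherwise. Let $\phi$ be a polynomial-time test.*

*(a) Under Conjecture 2 at order $D$,*
$$\mathbb E_s\mathbb Q_s(\phi=1)\le\mathbb Q_0(\phi=1)+o(1),$$
*where the $s_g$ are independent uniform singletons.*

*(b) Under Conjecture 1 at order $D$,*
$$\min_s\mathbb Q_s(\phi=1)\le\mathbb Q_0(\phi=1)+o(1),$$
*where the minimum is over all tuples of nonempty sets.*

### 4.2. Proofs of Computational Lower Bounds

The reduction has three steps.

- **Step 1.** Turn the bits into Gaussian variables.
- **Step 2.** Convolve them with a rearranged template, and restore independent noise.
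- **Step 3.** Permute the indices at random.

Step 1 uses the following standard map. From now on, $\xi=1/\log n$.

**Lemma 2 (Gaussianization).** *For large $n$, there is an efficient randomized map from $\{0,1\}$ to $\mathbb R$ that sends $\mathrm{Bern}(1/2)$ to $N(0,1)$. It sends the bit $1$ to a law within total variation distance $\exp(-\log^2n/10)$ of $N(\xi,1)$.*

For Step 2, cut each $[n_i]$ into intervals, and identify each interval with the cyclic group of the same size. A **cell** is a product of intervals, one from each mode, so it is a finite abelian group. Define

$$
F(X)=\max_{\text{cells }Q}\ \max_{\text{characters }\chi\text{ of }Q}\Big|\sum_{a\in Q}\chi(a)X[a]\Big|.
$$

The next lemma is the main estimate of the paper.

**Lemma 3 (Fourier Coefficients of a Rearranged Tensor).** *Let $d\ge1$ and $\omega\ge1$. Suppose that every interval in mode $i$ has length at most $2\omega\sqrt{n_i}$. Then*

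$$
\mathbb E\,F(X^\pi)\le C(\omega^3\log n)^d\,\Lambda(X)
$$

*in each of the following cases:*

*(a) $\pi_1,\dots,\pi_d$ are independent and uniform;*

*(b) $X$ is cubic and diagonal-free, and $\pi_1=\dots=\pi_d$ is uniform.*

We describe the reduction for parameters $(k_i,B_i)_{i\le d}$ and $\omega\ge 1$ satisfying

$$
k_iB_i\le n_i,\qquad k_i\ge\sqrt{n_i}/\omega. \tag{4}
$$

Its input has a bit $A[g,u]$ for each $g\in\prod_i[k_i]$ and $u\in\prod_i[B_i]_0$. In a **null input**, these bits are independent and fair. In a **planted input**, there are also functions $s_i:[k_i]\to[B_i]_0$, and $A[g,s(g)]$ is reset to one for every $g$. Here $s(g)=(s_1(g_1),\dots,s_d(g_d))$.

> **Algorithm 1: Reduction by Convolution**
>
> **Input:** the array $A$ and the template $X$.
>
> 1. Cut $[n_i]$ into $k_i$ intervals of length $\lfloor n_i/k_i\rfloor$ or $\lceil n_i/k_i\rceil$. Index the cells by $g\in\prod_i[k_i]$.
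> 2. Draw independent uniform permutations $\pi_1,\dots,\pi_d$. Let $\widetilde X_g$ be the restriction of $X^\pi$ to cell $g$.
> 3. Form the matrix $K_g$ whose column $u\in\prod_i[B_i]_0$ is the cyclic translate $\widetilde X_g[\,\cdot-u]$. If $\|K_g\|_{\rm op}>\xi$ for some $g$, output pure Gaussian noise and stop.
> 4. Apply Lemma 2 independently to all bits. Let $W_g$ be the vector obtained from $A[g,\cdot]$.
> 5. With fresh standard Gaussian vectors $Z_g$, fill cell $g$ with
> $$Y_g=\xi^{-1}K_gW_g+(I-\xi^{-2}K_gK_g^\top)^{1/2}Z_g .$$
> 6. Apply an independent uniform permutation to each mode of $Y$.
>
> **Output:** $Y$.

**Proposition 1 (Guarantee of the Reduction).** *Assume (4). Algorithm 1 runs in polynomial time and maps a null input exactly to $H_0$. It maps every planted input to a law within total variation distance*

$$
C\omega^{3d}(\log n)^{d+1}\Lambda(X)+o(1) \tag{5}
$$

*of $H_1$ in the separate model.*

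*Proof.* By (4), each interval in mode $i$ has length between $B_i$ and $2\omega\sqrt{n_i}$. Hence the columns of $K_g$ are indexed by distinct elements of cell $g$. So $K_g$ is a submatrix of the matrix of convolution by $\widetilde X_g$ on that cell.

The singular values of a convolution matrix are the moduli of the Fourier coefficients of its kernel. Therefore $\max_g\|K_g\|_{\rm op}\le F(X^\pi)$. By Lemma 3(a) and Markov's inequality, the probability of stopping in line 3 is at most the first term of (5).

Condition on a $\pi$ for which the algorithm does not stop. If $W_g\sim N(m_g,I)$ independently over $g$, then

$$
Y_g\sim N(\xi^{-1}K_gm_g,\,I)\quad\text{independently over }g. \tag{6}
$$

For a null input, this holds with $m_g=0$. This proves the first claim.

For a planted input, Lemma 2 lets us take $m_g=\xi e_{s(g)}$, where $e_u$ denotes a standard basis vector. The total variation cost is at most $n^d\exp(-\log^2n/10)=o(1)$. The mean of $Y_g$ is then $\widetilde X_g[\,\cdot-s(g)]$.

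Let $\rho_i$ be the permutation of $[n_i]$ that rotates its $j$th interval by $s_i(j)$. The shift in mode $i$ depends only on $g_i$, so the means of the cells fit together to form $(X^\pi)^\rho$. This is a relabeling of $X$. Line 6 makes the relabeling uniform and preserves the law of the noise. ∎

*Proof of Theorem 4.* Put $\delta=\min(\epsilon,1)/(7d)$ and $\omega=n^{2\delta}$. We choose $k,B,t_1,\dots,t_d$ as follows, and set $k_i=k^{t_i}$ and $B_i=B^{t_i}$.

- If $\min_in_i=n^{1-o(1)}$, take $t_i=1$, $B=\lfloor\min_i\sqrt{n_i}\rfloor$ and $k=\lfloor n^{1/2-\delta}\rfloor$.
- In general, take $B=\lfloor n^\delta\rfloor$, $k=\lfloor n^{\delta-\delta^2}\rfloor$ and $t_i=\lfloor\log n_i/(2\delta\log n)\rfloor$.

For large $n$, condition (4) is immediate in the first case. In the second case, $t_i\le1/(2\delta)$, and

$$
(kB)^{t_i}\le n^{2\delta t_i}\le n_i,\qquad
k^{t_i}\ge2^{-t_i}\sqrt{n_i}\,n^{-3\delta/2}\ge\sqrt{n_i}/\omega .
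$$

Suppose that the risk of some polynomial-time test does not tend to one. After complementing the test if necessary, its risk is at most $1-c$ along a subsequence, for some $c>0$. Pass to a further subsequence on which the $t_i$ are constant. Put $D=\sum_it_i$. Then $D\ge2$, and $Dk\le B^{1-\delta/2}$ for large $n$.

Take a planted array with parameters $(D,Dk,B,1)$. Divide $[Dk]$ into $D$ classes of size $k$, and assign $t_i$ classes to mode $i$. Keep only the bits whose set $\gamma$ has one element in each class.

The elements of $\gamma$ in the classes of mode $i$ specify an index in $[k_i]$. The corresponding coordinates of $u$ specify an index in $[B_i]_0$. If $t_i=0$, both index sets are singletons. The retained bits form a null input under $\mathbb Q_0$. They form a planted input under $\mathbb Q_s$ when all $s_g$ are singletons.

Since $6d\delta<\epsilon$, the bound (5) tends to zero. Apply Algorithm 1 and then the assumed test. This distinguishes the planted array from $\mathbb Q_0$ with advantage $c-o(1)$, in time polynomial in $B$. This contradicts Lemma 1(a) at order $D$. In the first case, $D=d$. ∎

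**Remark 2 (Logarithmic Precision).** Suppose that all $n_i$ equal $n$, and that Conjecture 2 holds for every $\kappa=o(\sqrt N)$. Take $B=\lfloor\sqrt n\rfloor$ and $k=\lfloor\sqrt n/\log^3n\rfloor$. The proof of Lemma 1(a) still applies, and (5) gives hardness whenever $\Lambda(X)\le(\log n)^{-10d-2}$.

## 5. Discussion and Future Work

Under a clique conjecture, the norm (2) determines the computational limit of detection for every permuted signal in Gaussian noise. Degrees play the same role for structures planted in dense random hypergraphs. Three questions remain.

First, we do not know whether Conjecture 1 suffices for exact templates. Our reduction needs exactly one rotation in each interval, and an ordinary planted clique supplies a random number of them. Theorem 6 applied to cliques implies Conjecture 1, so that conjecture is at least necessary for Theorem 6.

Second, Corollary 2 rules out estimation only below the detection threshold. Recovery can be harder, as Luo and Zhang's results for CHC indicate. We do not determine the recovery threshold for a general template.

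Third, Theorem 6 assumes a constant edge probability. Star counts need not be optimal in sparse random graphs, and a result for all templates there would need a richer family of tests.

## Appendix A. Proofs for the Polynomial-time Tests

### A.1. Proof of Theorem 3

(a) Under $H_0$, each statistic in (3) has the law of $(\chi^2_\nu-\nu)/\sqrt\nu$ with $\nu=n_E$. Laurent and Massart (2000, Lemma 1) show that

$$
\mathbb P\big(\chi_\nu^2-\nu\ge2\sqrt{\nu x}+2x\big)\le e^{-x}.
$$

Since $x_n\ge1$, the type I error is at most $(n+2)^de^{-x_n}=1/(n+2)$.

Under $H_1$, condition on $\sigma$, and choose the statistic that attains $\Lambda=\Lambda(X^\sigma)=\Lambda(X)$. Its chi-squared variable has noncentrality $\Lambda^2\sqrt\nu$. The statistic therefore has mean $\Lambda^2$ and variance at most $2+4\Lambda^2$. Since $4x_n\le\Lambda^2/2$, Chebyshev's inequality bounds the type II error by $24/\Lambda^2=o(1)$.

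(b) After the fresh noise is inserted, $Y_P$ is a relabeling of $X_P$ plus i.i.d. standard Gaussian noise. Apply the argument of (a) to each of the boundedly many partitions $P$.

(c) Given $\sigma$, the degree $\deg_G(J)$ is a sum of at most $n^{d-|J|}$ independent bits. By Hoeffding's inequality, it deviates from its mean by $\sqrt{d\,n^{d-|J|}\log n}$ in a given direction with probability at most $n^{-2d}$. A union bound over at most $n^d$ sets controls the type I error.

Under $H_1$, let $J$ attain $\Delta(w)$. The mean degree of $\sigma(J)$ increases by $(1-q)\deg_w(J)$, which is at least twice this deviation. ∎

## Appendix B. Proofs for the Average-case Reduction

### B.1. Proof of Lemma 1

Suppose that the relevant inequality fails by a constant $c>0$ along a subsequence. Put

$$
h=t+d,\qquad L=\lceil\log^2B\rceil,\qquad K=h+Lk,\qquad N=KB .
$$

Divide the vertices of a $D$-uniform hypergraph into $K$ blocks of size $B$. Call $h$ of the blocks anchors, and divide the others into $L$ batches of $k$ blocks.

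For each $j\in[d]$, fix $t$ distinct sets of anchors, each of size $D-j$. If $t=1$, one such set exists, possibly the empty set. If $t>1$, then $1\le D-j\le d$, so $\binom h{D-j}\ge h\ge t$.

Let $z$ be a choice of one vertex in each anchor. In each batch, a pair $(\gamma,u)$ specifies $|\gamma|$ vertices. Complete them to $t$ different $D$-sets, using the vertices of $z$ in the fixed anchor sets of size $D-|\gamma|$. Let $A_{\gamma,u}$ indicate that all $t$ of these sets are hyperedges.

For fixed $z$, distinct bits use disjoint collections of $D$-sets, both within and across batches. Under the null hypothesis, we thus obtain $L$ independent samples from $\mathbb Q_0$.

Run $\phi$ on every batch, for each of the $B^h$ choices of $z$. Declare that a clique is present if, for some $z$, the fraction of batches with $\phi=1$ exceeds $\mathbb Q_0(\phi=1)+c/2$. This threshold is supplied as advice. By Hoeffding's inequality, the type I error is at most $B^he^{-c^2L/2}=o(1)$.

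For (a), plant a partite clique of size $\kappa=K$. When $z$ consists of clique vertices, the batches are independent samples from $\mathbb E_s\mathbb Q_s$. The type II error is at most $e^{-c^2L/2}$.

For (b), plant a uniform clique of size $\kappa=KL$. It misses some block with probability at most $K(1-1/K)^{KL}\le Ke^{-L}=o(1)$. Condition on a clique that meets every block, and choose $z$ inside it. The batches are independent, and each has law $\mathbb Q_s$ for some tuple $s$ of nonempty sets. The conditional type II error is again at most $e^{-c^2L/2}$.

In both cases, $\kappa^2/N\le KL^2/B\le B^{-\tau/2}$ and $N\le B^2$ for large $B$. Hence $\kappa\le N^{1/2-\tau/8}$, and the test contradicts the assumed conjecture. ∎

### B.2. Proof of Lemma 2

Let $\varphi$ be the standard normal density. Let $f_1$ be the density of $N(\xi,1)$ conditioned to be at most $1/(2\xi)$. For large $n$, the excluded event has probability

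$$
\beta\le\exp\big\{-\tfrac12\big(\tfrac1{2\xi}-\xi\big)^2\big\}\le\exp\{-1/(10\xi^2)\}.
$$

Moreover, $f_1/\varphi\le e^{1/2}/(1-\beta)\le2$, so $f_0=2\varphi-f_1$ is a density. Map the bit $b$ to a sample from $f_b$. Then $(f_0+f_1)/2=\varphi$, and $f_1$ is at total variation distance $\beta$ from $N(\xi,1)$. ∎

### B.3. Proof of Lemma 3

We use the following consequence of Pinelis (1994, Theorem 4.1). Let $U_j$ be independent centered vectors in a Hilbert space, with $\|U_j\|\le b$ and $\sum_j\mathbb E\|U_j\|^2\le v$. Then, for $p\ge2$ and an absolute constant $C_0$,

$$
\Big(\mathbb E\Big\|\sum_jU_j\Big\|^p\Big)^{1/p}\le C_0(\sqrt{pv}+pb). \tag{7}
$$

Fix $p=4d^2\omega^2+\log(n+2)$.

**Step 1: sampling one mode.** Let $T$ be a complex tensor of order $r\le d$, with dimensions $n_1,\dots,n_r$. Let $b_1,\dots,b_m$ be independent and uniform in $[n_r]$, where $m\le2\omega\sqrt{n_r}$. For fixed coefficients with $|c_j|\le1$, put

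$$
T'=\sum_{j=1}^mc_j\,T[\,\cdot\,,b_j].
$$

We claim that

$$
\|\Lambda(T')\|_{L^p}\le Cp\omega\,\Lambda(T). \tag{8}
$$

Fix $(S,E,M,a_M)$ for the first $r-1$ modes. For $b\in[n_r]$, define the vector

$$
V_b=n_S^{-1/2}n_E^{-1/4}\Big(\sum_{a_S}T[a,b]\Big)_{a_E}.
$$

The term of $\Lambda(T')$ corresponding to this choice is $\|\sum_jc_jV_{b_j}\|$. Placing mode $r$ in $S$, $E$ or $M$ in the definition of $\Lambda(T)$ gives, respectively,

$$
\Big\|\sum_bV_b\Big\|\le\sqrt{n_r}\,\Lambda(T),\qquad
\sum_b\|V_b\|^2\le\sqrt{n_r}\,\Lambda(T)^2,\qquad
\max_b\|V_b\|\le\Lambda(T).
$$

Since $m/n_r\le2\omega/\sqrt{n_r}$, the mean of $\sum_jc_jV_{b_j}$ has norm at most $2\omega\Lambda(T)$. Its centered summands have total variance at most $2\omega\Lambda(T)^2$, and each has norm at most $2\Lambda(T)$. By (7), this term has $L^p$ norm at most $Cp\omega\Lambda(T)$.

Taking the maximum over at most $(n+2)^d$ terms costs a factor $(n+2)^{d/p}\le e^d$. This proves (8).

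**Step 2: sampling all modes.** For each mode $i$, take at most $2\omega\sqrt{n_i}$ uniform samples $b_{i,j}\in[n_i]$, all independent. Fix coefficients with $|c_{i,j}|\le1$. Apply (8) conditionally to modes $d,d-1,\dots,1$. Since $\Lambda$ is the modulus at order zero,

$$
\bigg\|\sum_{j_1,\dots,j_d}\Big(\prod_ic_{i,j_i}\Big)X[b_{1,j_1},\dots,b_{d,j_d}]\bigg\|_{L^p}\le(Cp\omega)^d\Lambda(X). \tag{9}
$$

**Step 3: independent permutations.** For $m\le\nu$, the probability that $m$ independent uniform samples from $[\nu]$ are distinct is at least $e^{-m^2/\nu}$. Indeed, with $x=m/\nu$,

$$
-\sum_{j<m}\log(1-j/\nu)\le\nu\int_0^x-\log(1-y)\,dy=\nu\{x+(1-x)\log(1-x)\}\le\nu x^2 .
$$

Fix a cell $I_1\times\dots\times I_d$ and a character. The character is a product of functions of modulus one, one for each mode. In case (a), the Fourier coefficient of $X^\pi$ is therefore distributed as the sum in (9), conditioned on the samples in each mode being distinct.

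This event has probability at least $e^{-4d\omega^2}\ge e^{-p}$. Conditioning on it increases the $L^p$ norm by a factor of at most $e$.

**Step 4: a common permutation.** In case (b), let $U=I_1\cup\dots\cup I_d$. Then $|U|\le n$ and $|U|^2/n\le4d^2\omega^2\le p$. By the same conditioning argument, we may replace $(\pi^{-1}(a))_{a\in U}$ by independent uniform variables $(b_a)_{a\in U}$, at the cost of a factor $e$. It remains to bound

$$
\Phi=\sum_{a_1\in I_1,\dots,a_d\in I_d}\chi(a)\,X[b_{a_1},\dots,b_{a_d}].
$$

Terms in which two of the $a_i$ coincide vanish, because $X$ is diagonal-free.

Let $\zeta:U\to[d]$ be a uniform random coloring. Let $\Phi_\zeta$ retain only the terms with $\zeta(a_i)=i$ for every $i$. Each term with distinct indices is retained with probability $d^{-d}$, so $\Phi=d^d\,\mathbb E_\zeta\Phi_\zeta$.

For fixed $\zeta$, different modes of $\Phi_\zeta$ use disjoint sets of samples, so (9) applies. Minkowski's inequality gives $\|\Phi\|_{L^p}\le d^d(Cp\omega)^d\Lambda(X)$.

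**Step 5: all coefficients.** Each cell has as many characters as elements, so there are at most $n^d$ Fourier coefficients in total. In both cases,

$$
\mathbb E F(X^\pi)\le n^{d/p}\,C(p\omega)^d\Lambda(X)\le C(\omega^3\log n)^d\Lambda(X).\qquad∎
$$

## Appendix C. Proofs of the Remaining Computational Lower Bounds

Sections C.1 and C.2 use the same construction. Given a small $\delta>0$, put $B=\lfloor\sqrt n\rfloor$ and $k=\lfloor n^{1/2-\delta}\rfloor$. Then $k\le B^{1-\delta}$ for large $n$.

Cut $[n]$ into $k$ intervals of nearly equal length. Each length lies between $B$ and $2n/k$. The **type** of an index tuple or hyperedge is the set $\gamma\subseteq[k]$ of intervals that it meets. For $u\in[B]_0^\gamma$, let $\rho_u$ rotate interval $g$ by $u_g$ for each $g\in\gamma$. Rotations preserve types. We identify a tuple $s$ of singletons with an element of $[B]_0^k$.

### C.1. Proof of Theorem 5

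Take $\delta=\min(\epsilon,1)/(7d)$, $\omega=n^{2\delta}$, and a planted array with parameters $(d,k,B,1)$. Let $\widetilde X$ be a uniform joint relabeling of $X$.

For each type $\gamma$, form a matrix $K_\gamma$ whose rows are the index tuples of type $\gamma$. Its column $u\in[B]_0^\gamma$ lists the corresponding entries of $\widetilde X$ after $\rho_u$ has been applied in every mode.

Split the rows first by the partition $P$ that records which indices are equal. Then split them by the intervals $g_1,\dots,g_r$ containing the $r=|P|$ distinct indices. This gives at most $C$ blocks of rows.

Each block is a submatrix of the convolution matrix of $\widetilde X_P$ on the cell $(g_1,\dots,g_r)$. Its columns correspond to the shifts $(u_{g_1},\dots,u_{g_r})$. These shifts are distinct for distinct $u$, because $\{g_1,\dots,g_r\}=\gamma$. By Lemma 3(b),

$$
\mathbb E\max_\gamma\|K_\gamma\|_{\rm op}\le C\sum_P\mathbb E F(\widetilde X_P)\le C(\omega^3\log n)^d\Lambda_*(X)=o(\xi).
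$$

Run Algorithm 1 with types in place of cells, using $K_\gamma$ and the bits $A_{\gamma,\cdot}$. Finish with one uniform permutation applied to all modes.

By (6), the law $\mathbb Q_0$ is mapped to $H_0$. Under $\mathbb Q_s$ with singleton $s$, the tensor before the last permutation is, up to total variation $o(1)$, the joint relabeling of $\widetilde X$ by $\rho_s$ plus independent standard noise. The output is therefore within $o(1)$ of $H_1$. Lemma 1(a), applied to any test and to its complement, completes the proof. ∎

### C.2. Proof of Theorem 6

We may assume that $\epsilon<1/2$. First let $w$ be the indicator of a hypergraph $H$. Take $\delta=\epsilon/(3d)$, and let $\widetilde H$ be a uniform relabeling of $H$. Write $\widetilde H_\gamma$ for its set of hyperedges of type $\gamma$.

**Step 1: each type contains boundedly many hyperedges.** Put $r=\lceil6d/\epsilon\rceil$ and $R=d!(r-1)^d$. By the sunflower lemma of Erdős and Rado (1960), any family of more than $R$ sets of size $d$ contains $r$ members whose pairwise intersections all equal one set $J$. Necessarily $|J|<d$.

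Fix a type $\gamma$. Its intervals contain at most a fraction $\alpha=4d\,n^{\delta-1/2}$ of the vertices. There are at most $\deg_H(J)^r$ sunflowers with $r$ members and core $J$. Each has $r(d-|J|)$ distinct vertices outside its core. The probability that one of them is mapped into these intervals is therefore at most

$$
\big(\deg_H(J)\,\alpha^{d-|J|}\big)^r\le\big(n^{-\epsilon}(4dn^\delta)^d\big)^r\le n^{-\epsilon r/2}\le n^{-3d}
$$

for large $n$. There are at most $n^{2d}$ pairs $(\gamma,J)$. So with probability $1-o(1)$, we have $|\widetilde H_\gamma|\le R$ for every $\gamma$. If this fails, the reduction outputs a sample from $H_0$.

**Step 2: cloning the bits.** Choose a fixed $\eta=2^{-j}$ with $d!R\eta\le q$. Take a planted array with parameters $(d,k,B,jR)$, whose null density is $\eta^R$.

Replace each bit by $R$ bits. If it is one, make all $R$ bits one. Otherwise, sample $R$ independent $\mathrm{Bern}(\eta)$ bits conditioned on not all being one. A null bit thus produces $R$ independent $\mathrm{Bern}(\eta)$ bits, and a planted bit produces $R$ ones. For each $(\gamma,u)$, assign a different one of these bits, denoted $A_{\gamma,u,e}$, to each $e\in\widetilde H_\gamma$.

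**Step 3: Boolean convolution.** Include a $d$-set $f$ of type $\gamma$ in the output if $A_{\gamma,u,e}=1$ for some pair $(u,e)$ with $\rho_u(e)=f$.

The number $c_f$ of such pairs is at most $d!R$. Indeed, there are at most $R$ choices of $e$ and $d!$ bijections from $e$ to $f$. Each bijection determines $u$, because $e$ meets every interval in $\gamma$ and the intervals have length at least $B$.

In addition, include each $f$ independently with probability $1-(1-q)/(1-\eta)^{c_f}$. This is a valid probability because $(1-\eta)^{c_f}\ge1-d!R\eta\ge1-q$.

Each cloned bit is used for at most one $f$. Under $\mathbb Q_0$, the output hyperedges are therefore independent with probability exactly $q$. Under $\mathbb Q_s$ with singleton $s$, the planted bits force precisely the hyperedges of $\rho_s(\widetilde H)$. All other hyperedges remain independent with probability $q$. A final uniform permutation gives $H_1$. Lemma 1(a) now proves the theorem for hypergraphs.

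**Step 4: weights.** For general $w$, sample $H$ by including each $e$ independently with probability $w(e)$. The alternative for $w$ is the resulting mixture of the alternatives for $H$.

Since $\mathbb E e^{\deg_H(J)}\le e^{2\deg_w(J)}$, a union bound shows that, with probability $1-o(1)$,

$$
\deg_H(J)\le2\deg_w(J)+(d+1)\log n\qquad\text{for all }|J|<d .
$$

On this event, $\Delta(H)\le2n^{-\epsilon}+(d+1)n^{-1/2}\log n\le n^{-\epsilon/2}$ for large $n$. A test with nonvanishing advantage for $w$ would therefore have nonvanishing advantage for some sequence of such hypergraphs. This contradicts the case already proved. ∎

### C.3. Proof of Theorem 7

Use the reductions for Theorems 4 and 6, now under $\mathbb Q_s$ with arbitrary nonempty sets $s_g$. Their behavior under $\mathbb Q_0$ is unchanged. Choose one element from each $s_g$, and call the resulting tuple $s^0$.

In the Gaussian reduction, (6) shows that the mean on each cell is a sum of cyclic translates of the template on that cell. One of them is the translate specified by $s^0$. All translates are nonnegative, so the full mean is entrywise at least a relabeling of $X$. The Gaussianization error is still $o(1)$, since at most $n^d$ bits are used.

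In the hypergraph reduction, the forced hyperedges include $\rho_{s^0}(\widetilde H)$. All other hyperedges are independent with probability $q$.

In both cases, uniformly in $s$, the output is within $o(1)$ of a mixture of monotone alternatives. A test with risk at most $1-c$ along a subsequence would therefore contradict Lemma 1(b). ∎

## Appendix D. Proofs of the Corollaries

### D.1. Proof of Corollary 1

Consider separate invariance first. Fix an integer $\ell>d/\epsilon$. Let $f(Y)=\sum T(Y)^{2\ell}$, where the sum is over all statistics in (3). This polynomial has degree at most $4\ell$.

Each fixed moment of $(\chi_\nu^2-\nu)/\sqrt\nu$ is bounded uniformly in $\nu$. Hence $\|f(Z)\|_{L^2}=O(n^d)$.

Given $X$, one of the statistics has conditional mean $\Lambda(X)^2$. By Jensen's inequality,

$$
\mathbb E\Lambda(X)^{4\ell}\le\mathbb E f(X+Z)\le\mathrm{Adv}_{4\ell}\,\|f(Z)\|_{L^2}=O(n^d).
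$$

Markov's inequality gives $\mathbb P(\Lambda(X)>n^{\epsilon/2})=O(n^{d-2\ell\epsilon})=o(1)$.

By invariance, the law of $n^{-\epsilon}X+Z$ is a mixture of alternatives (1). With probability $1-o(1)$, the template in this mixture has $\Lambda\le n^{-\epsilon/2}$. A test with nonvanishing advantage for the mixture would have nonvanishing advantage for some sequence of these templates. This contradicts Theorem 4.

For joint invariance, form $f$ from all the statistics used by $\psi_*$, and average it over the fresh noise. This gives a polynomial in $Y$ with the same expectation and no larger degree or null $L^2$ norm. The same argument then applies, with $\Lambda_*$ and Theorem 5. ∎

### D.2. Proof of Corollary 2

Consider problem (1) with template $\sqrt2X$. It satisfies the hypothesis of the relevant theorem with $\epsilon/2$ in place of $\epsilon$.

Given $Y$, draw fresh noise $Z'$ and form $Y_\pm=(Y\pm Z')/\sqrt2$. These two tensors have independent standard Gaussian noise. Their common mean is $0$ under $H_0$ and $X^\sigma$ under $H_1$.

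Reject $H_0$ when $|\langle\widehat X(Y_+),Y_-\rangle|>1$. The statistic is $N(0,1)$ under $H_0$. Under $H_1$, it is conditionally $N(m,1)$, where $m=\langle\widehat X(Y_+),X^\sigma\rangle$. The advantage of this test is $\mathbb E\,h(|m|)$, where

$$
h(x)=\mathbb P(|N(x,1)|>1)-\mathbb P(|N(0,1)|>1).
$$

The function $h$ vanishes at zero and is strictly increasing on $[0,\infty)$. The advantage tends to zero by Theorem 4 or 5, so $m\to0$ in probability. ∎
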